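# On the Exact Capacity Cost of a Privileged Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privileged ERM trains a classifier from a class $\mathcal H$ together with a correcting function from a class $\Phi$, which marks training examples to be ignored. Pechyony and Vapnik (2010) claimed that the resulting loss class has VC dimension $\mathrm{VC}(\mathcal H)+\mathrm{VC}(\Phi)$. Sharoni and Sabato (2023) refuted this claim and determined the dimension up to a constant factor. We ask how much capacity a *given* class $\Phi$ can add, and we answer this for every $\Phi$. The answer is the star number $s$ of $\Phi$ centered at the zero labeling. Over all $\mathcal H$ of VC dimension $d$, the largest dimension of the loss class is exactly $d+s$ whenever $d\ge s-1$. If $s$ is infinite and $\mathrm{VC}(\Phi)$ is finite, it is $(2+o(1))d$. Thus, in the worst case, a privileged VC class either adds a constant to the capacity or doubles it. Both behaviors occur for linear classifiers in $\mathbb R^p$ with linear correcting functions: for large $p$, one privileged feature gives dimension exactly $p+2$, while four give $(2+o(1))p$.

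## 1 INTRODUCTION

In *Learning Using Privileged Information* (Vapnik and Vashist, 2009), each training example comes with side information that will be missing at prediction time. The Privileged ERM algorithm of Pechyony and Vapnik (2010) exploits it by fitting a classifier and a correcting function jointly. In the binary version studied by Sharoni and Sabato (2023), the correcting function reads the privileged information and decides which examples the classifier may disregard. The known guarantees for this algorithm depend on the VC dimension of the joint loss class.

As a motivating example, suppose that labels are collected from a crowd. A designer might allow the learner to ignore all labels whose unreliability score exceeds some threshold. Alternatively, the designer might allow it to ignore all labels of one annotator. Both classes of correcting functions have VC dimension one, so a bound in terms of VC dimensions cannot tell them apart. We will see that the first adds at most one to the capacity, whereas the second can add one for every annotator, until the capacity has doubled.

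In this work, we fix the privileged class and ask how much capacity it can add to a class of classifiers. We show that the answer is its one-sided star number: the largest number of privileged values among which it can ignore any single one, or none. This identifies the privileged classes for which the additive bound of Pechyony and Vapnik always holds. It also gives a new characterization of the star number of Hanneke and Yang (2015).

Sharoni and Sabato showed that their bound for Privileged ERM can beat the ERM bound only if the privileged VC dimension is not much larger than the non-privileged one. When it is of smaller order, we determine the worst-case capacity of every privileged class up to a factor of $1+o(1)$. Lastly, we show that the doubling already occurs when both the classifiers and the correcting functions are linear.

## 2 RELATED WORK

Write $d$ and $d^*$ for the VC dimensions of the two classes. Sharoni and Sabato (2023) constructed classes with $d=d^*$ whose loss class has dimension $3d$, and proved the upper bound $13.77(d+d^*+1)$. For $d,d^*>1$, they also proved the lower bound $d+d^*-2$ for an auxiliary loss class. These results leave open whether a fixed privileged class can add an unbounded amount of capacity.

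The loss class is a class of pairwise unions. Blumer et al. (1989) and van der Vaart and Wellner (2009) bound the dimension of such classes by counting, and the upper bound in our Theorem 4.6 uses the same standard method. Eisenstat and Angluin (2007) and Csikós et al. (2019) prove lower bounds of the optimal order as the number of sets in a union grows. Exact results are scarce. Dudley (1999, Chapter 4) shows that combining a class with a chain adds at most one, and that the largest dimension for $d=d^*=1$ is three. These are special cases of Theorems 4.1 and 4.7. Eleftheriou et al. (2025) compute the dimension of unions of two and of three lines.

The star number was introduced by Hanneke and Yang (2015) in the study of active learning; see Hanneke and Shaeiri (2026) for its relation to other dimensions. Lemma 4.2 adapts the observation of Hanneke and Yang that minimal specifying sets are stars. Our main contribution is the matching lower bound. It uses a discrete form of a classical reflection of Brownian motion, associated with Lévy and Tanaka.

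For linear classifiers we use the matrices of Lawrence and Weinberg (1981). Ramírez Alfonsín (2001) and García-Colín and Larman (2015) applied these to McMullen's problem on projective images of point sets (Larman, 1972). In dual form, their results give about $5p/3$ points in $\mathbb R^p$ on which every labeling becomes linearly separable after one label change, and about $2p$ points for two changes. Those changes may go in either direction. A correcting function can only raise the loss, and it acts on all examples that share a privileged value, so our setting needs a different construction.

## 3 PRELIMINARIES AND SETTING

An example is a triplet $(x,x^*,y)\in\mathcal X\times\mathcal X^*\times\{0,1\}$, where $x^*$ is the privileged information. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and $\Phi\subseteq\{0,1\}^{\mathcal X^*}$. Privileged ERM minimizes the empirical mean of
$$f_{(h,\phi)}(x,x^*,y):=\max\{\mathbf 1[h(x)\ne y],\ \phi(x^*)\}.$$
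Its loss class is $\mathcal F_{(\mathcal H,\Phi)}:=\{f_{(h,\phi)}\mid h\in\mathcal H,\phi\in\Phi\}$. Let $\mathcal L(\mathcal H)$ be the class of functions $(x,y)\mapsto\mathbf 1[h(x)\neq y]$, and recall that $\mathrm{VC}(\mathcal L(\mathcal H))=\mathrm{VC}(\mathcal H)$. We regard members of $\mathcal L(\mathcal H)$ and of $\Phi$ as functions of examples.

The generalization bound of Sharoni and Sabato involves the VC dimension $d_a$ of the auxiliary losses $\mathbf 1[h(x)\ne y\wedge\phi(x^*)=0]$. Such a loss equals $1-f_{(h,\phi)}(x,x^*,1-y)$. Hence $d_a=\mathrm{VC}(\mathcal F_{(\mathcal H,\Phi)})$, and all our results apply to $d_a$ as well.

Assume that $\mathcal X$ is infinite and $|\Phi|\ge2$. Denote $d^*:=\mathrm{VC}(\Phi)$, and for an integer $d\ge0$ define
$$V_\Phi(d):=\sup\{\mathrm{VC}(\mathcal F_{(\mathcal H,\Phi)})\mid \mathrm{VC}(\mathcal H)\le d\}.$$

The *one-sided star number* $s=s(\Phi)$ is the largest size of a finite set on which $\Phi$ realizes every labeling with at most one 1. It is infinite if there is no largest size. Clearly $s\ge d^*\ge1$, and $s=d^*$ if $\Phi$ is closed under unions. The following table gives some examples.

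| The ignored examples | $d^*$ | $s$ |
|---|---|---|
| Scores above a threshold | $1$ | $1$ |
| At most one of $q$ annotators | $1$ | $q$ |
| Outside an axis-parallel box in $\mathbb R^q$ | $2q$ | $2q$ |
| A halfspace in $\mathbb R$ | $2$ | $2$ |
| A halfspace in $\mathbb R^q$, $q\ge2$ | $q+1$ | $\infty$ |

The usual *star number* of $\mathcal H$ is the supremum of all $k$ for which there are $x_1,\dots,x_k$ and $h_0,\dots,h_k\in\mathcal H$ such that, for $i,j\in[k]$, $h_i(x_j)\ne h_0(x_j)$ if and only if $i=j$. It equals $s(\mathcal L(\mathcal H))$.

## 4 VC-DIMENSION ANALYSIS FOR A FIXED PRIVILEGED CLASS

Our main result is the following.

**Theorem 4.1.** *For every $\Phi$ and every $d\ge0$,*
$$d+\min\{s,d+1\}\ \le\ V_\Phi(d)\ \le\ d+s.$$
*In particular, $V_\Phi(d)=d+s$ whenever $d\ge s-1$, and*
$$\sup_{\mathcal H:\ \mathrm{VC}(\mathcal H)<\infty}\big(\mathrm{VC}(\mathcal F_{(\mathcal H,\Phi)})-\mathrm{VC}(\mathcal H)\big)=s(\Phi).$$

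The proof uses three lemmas, the first of which gives the upper bound. Given a finite set $S$ of examples, call $Z\subseteq S$ a *guard* if every $\phi\in\Phi$ that vanishes on $Z$ vanishes on all of $S$. Note that $S$ itself is a guard.

**Lemma 4.2.** *Let $S$ be shattered by $\mathcal F_{(\mathcal H,\Phi)}$, and let $Z$ be a guard of minimum size.*

*(a) $\Phi$ realizes every labeling of $Z$ with at most one 1. Hence $|Z|\le s$.*

*(b) $\mathcal L(\mathcal H)$ realizes every labeling of $S$ that vanishes on $Z$. Hence $|S|-|Z|\le\mathrm{VC}(\mathcal H)$.*

*Proof.* The zero labeling of $S$ is realized, so some $\phi$ vanishes on $S$. For $z\in Z$, the set $Z\setminus\{z\}$ is not a guard, so some $\phi_z$ vanishes on it but not on $S$. Since $Z$ is a guard, $\phi_z(z)=1$. This proves (a).

If $f_{(h,\phi)}$ vanishes on $Z$, then so does $\phi$. Then $\phi$ vanishes on $S$, and $f_{(h,\phi)}$ agrees on $S$ with the loss of $h$. This proves (b). ∎

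For the lower bound, partition $[n]$ into nonempty *blocks* $B_1,\dots,B_k$. A block is *full* in $u\in\{0,1\}^n$ if $u$ equals 1 throughout it. Call $A\subseteq\{0,1\}^n$ *$r$-complete* if every $u\in\{0,1\}^n$ agrees with some member of $A$ outside a union of at most $r$ blocks that are full in $u$. The *padding* of $A$ is
$$A^+:=\{u\in\{0,1\}^{n+1}\mid (u_1,\dots,u_{n-1},\,u_n\cdot u_{n+1})\in A\},$$
where $n+1$ joins the block of $n$.

**Lemma 4.3.** *Let $A\subseteq\{0,1\}^n$ be $r$-complete with $k$ blocks.*

*(a) Suppose that $\mathcal H$ realizes all of $A$ on $x_1,\dots,x_n$, and that $\Phi$ realizes every labeling with at most $r$ ones on $x^*_1,\dots,x^*_k$. Then $\mathrm{VC}(\mathcal F_{(\mathcal H,\Phi)})\ge n$.*

*(b) $A^+$ is $r$-complete, and $\mathrm{VC}(A^+)\le\mathrm{VC}(A)+1$.*

*Proof.* (a) For $t\in B_j$, let the $t$-th example be $(x_t,x_j^*,0)$. Given $u$, take $a\in A$ that agrees with $u$ outside at most $r$ full blocks. Choose $h$ that realizes $a$, and $\phi$ that equals 1 on exactly these blocks. Then $f_{(h,\phi)}$ realizes $u$.

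(b) Given $u\in\{0,1\}^{n+1}$, let $\bar u:=(u_1,\dots,u_{n-1},u_n\cdot u_{n+1})$. It has the same full blocks as $u$. Take $a\in A$ that agrees with $\bar u$ outside at most $r$ of them. If $a_n=\bar u_n$, use $(a_1,\dots,a_{n-1},u_n,u_{n+1})\in A^+$. Otherwise $n$ lies in one of the exceptional blocks, and we use $(a_1,\dots,a_n,a_n)\in A^+$.

Now suppose that $A^+$ shatters $T$. If $T$ contains both $n$ and $n+1$, then $A$ shatters $T\setminus\{n+1\}$. Otherwise $A$ shatters $T\setminus\{n,n+1\}$. In both cases $\mathrm{VC}(A)\ge|T|-1$. ∎

The next lemma is the key construction. It gives a class of dimension at most $k-1$ that fits every labeling of $2k-1$ points with at most one error. Moreover, this error always lies in a full block.

**Lemma 4.4.** *Let $k\ge 1$ and $n=2k-1$, with the $k$ blocks $\{1,2\},\dots,\{n-2,n-1\},\{n\}$. There is a 1-complete $A\subseteq\{0,1\}^n$ with $\mathrm{VC}(A)\le k-1$.*

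*Proof.* Associate with $u\in\{0,1\}^n$ the walk defined by $z_0=0$ and
$$z_t=\begin{cases}z_{t-1}+(2u_t-1)&\text{if }z_{t-1}\ge0,\\ z_{t-1}-(2u_t-1)&\text{if }z_{t-1}<0.\end{cases}$$
Let $A:=\{u\mid z_n<0\}$. Note that $z_t\equiv t\pmod 2$.

We first bound the dimension. Let $T\subseteq[n]$ have size $k$, and set $\rho_t:=|[t]\cap T|-|[t]\setminus T|$, so that $\rho_0=0$ and $\rho_n=1$. Consider any $u$ such that
$$u_t=\mathbf 1[\rho_{t-1}\ge0]\qquad\text{for all }t\in T.\tag{1}$$
We show by induction that $z_t\ge\rho_t$. The two walks have the same parity and take steps of size one. Thus if $z_{t-1}>\rho_{t-1}$, the gap is at least two and $z_t\ge\rho_t$. Suppose that $z_{t-1}=\rho_{t-1}$. If $t\notin T$, then $\rho$ steps down. If $t\in T$, then $z$ steps up by (1). In both cases $z_t\ge\rho_t$.

It follows that $z_n\ge1$, so $u\notin A$. Hence $A$ does not realize the labeling (1) of $T$, and $\mathrm{VC}(A)\le k-1$.

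Next we prove completeness. Let $u\notin A$. Since $n$ is odd, $z_n>0$. Let $t-1$ be the last time at which the walk is at zero. Then $t$ is odd and $z_t,\dots,z_n$ are all positive. This forces $u_t=1$, and also $u_{t+1}=1$ if $t<n$. Thus the block of $t$ is full.

Change $u_t$ to 0. The new walk is at $-1=-z_t$ at time $t$. The same bit produces opposite steps at positive and negative positions, so the new walk is at $-z_{t'}$ at every time $t'\ge t$. It ends below zero, so the changed word belongs to $A$. ∎

*Proof of Theorem 4.1.* The upper bound follows from Lemma 4.2. For the lower bound, let $k:=\min\{s,d+1\}$, and pad the family of Lemma 4.4 exactly $d-k+1$ times. By Lemma 4.3(b), the result is a 1-complete family on $d+k$ coordinates, with $k$ blocks and dimension at most $d$. Place it on $d+k$ points of $\mathcal X$ and extend its members by zero to obtain $\mathcal H$. Since $k\le s$, Lemma 4.3(a) gives $\mathrm{VC}(\mathcal F_{(\mathcal H,\Phi)})\ge d+k$. ∎

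**Corollary 4.5.** *(a) Let $d^*<\infty$. The inequality $\mathrm{VC}(\mathcal F_{(\mathcal H,\Phi)})\le\mathrm{VC}(\mathcal H)+\mathrm{VC}(\Phi)$ holds for all $\mathcal H$ if and only if $s(\Phi)=\mathrm{VC}(\Phi)$.*

*(b) Let $|\mathcal H|\ge2$ and let $\mathcal X^*$ be infinite. The star number of $\mathcal H$ equals*
$$\sup_{\Phi:\ \mathrm{VC}(\Phi)<\infty}\big(\mathrm{VC}(\mathcal F_{(\mathcal H,\Phi)})-\mathrm{VC}(\Phi)\big).$$

*Proof.* Part (a) follows from Theorem 4.1, since $s\ge d^*$. For (b), exchange the roles of $\mathcal L(\mathcal H)$ and $\Phi$. Lemma 4.2 then bounds the difference by $s(\mathcal L(\mathcal H))$. For the lower bound, let $(x_j,y_j)_{j\in[k]}$ witness $s(\mathcal L(\mathcal H))\ge k$. Let $\Phi$ be the family of Lemma 4.4, padded once and placed on points $x_t^*$, so that $\mathrm{VC}(\Phi)\le k$. As in Lemma 4.3(a), the $2k$ examples $(x_j,x_t^*,y_j)$ with $t\in B_j$ are shattered. ∎

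What happens when $s$ is much larger than $d$? The next theorem shows that the lower bound of Theorem 4.1 remains asymptotically tight. Its proof is in Appendix A.1.

**Theorem 4.6.** *If $d\ge d^*$, then $V_\Phi(d)\le2d+\sqrt{20\,d\,d^*\ln(10ed/d^*)}$. Consequently, uniformly over $\Phi$,*
$$V_\Phi(d)=(1+o(1))\,\big(d+\min\{s,d\}\big)\qquad\text{as }d^*/d\to0.$$
*In particular, for a fixed $\Phi$ of finite VC dimension, $V_\Phi(d)/d$ tends to 1 if $s<\infty$, and to 2 if $s=\infty$.*

For privileged classes of dimension one, we obtain the exact value for all $d$. This also shows that the condition $d\ge s-1$ in Theorem 4.1 cannot be weakened in general. The proof is in Appendix A.2.

**Theorem 4.7.** *If $d^*=1$, then $V_\Phi(d)=d+\min\{s,d+1\}$ for every $d\ge0$.*

## 5 CAPACITY OF LINEAR PRIVILEGED ERM

The classifiers in Lemma 4.4 were designed for the lower bound. We now show that linear classifiers behave in nearly the same way. Let $\mathcal H_p$ be the class of functions $x\mapsto\mathbf 1[\langle w,x\rangle+w_0>0]$ on $\mathbb R^p$, which has VC dimension $p+1$.

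**Theorem 5.1.** *Let $p\ge2$.*

*(a) For every $\Phi$,*
$$p+\min\{s,\lfloor p/2\rfloor\}\le\mathrm{VC}(\mathcal F_{(\mathcal H_p,\Phi)})\le p+s.$$
*In particular, the dimension is exactly $p+s$ whenever $p\ge2s$.*

*(b) If $\Phi$ realizes every labeling with at most two ones on some $p$ points, then $\mathrm{VC}(\mathcal F_{(\mathcal H_p,\Phi)})\ge2p$.*

When the correcting functions are linear as well, the pair $(h,\phi)$ has $p+q+2$ parameters, where $q$ is the number of privileged features. The capacity can be almost twice this number.

**Corollary 5.2.** *Let $p\ge4$, and denote $D(p,q):=\mathrm{VC}(\mathcal F_{(\mathcal H_p,\mathcal H_q)})$. Then $D(p,1)=p+2$, and $D(p,q)\ge\lfloor3p/2\rfloor$ for $q\ge2$. For $4\le q\le p$,*
$$2p\le D(p,q)\le2p+O\big(\sqrt{pq\ln(ep/q)}\big).$$

*Proof.* The first two claims follow from Theorem 5.1(a), since $s(\mathcal H_1)=2$, and points on a circle show that $s(\mathcal H_q)=\infty$ for $q\ge2$. For $q\ge4$, take the privileged points $(j,j^2,j^3,j^4,0,\dots,0)$ with $j\in[p]$. For $j_1,j_2\in[p]$, the expression $\frac12-(j-j_1)^2(j-j_2)^2$ is an affine function of the point, and it is positive exactly when $j\in\{j_1,j_2\}$. The zero labeling is also realized, so Theorem 5.1(b) applies. The upper bound follows from Theorem 4.6. ∎

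Say that a linear subspace $W\subseteq\mathbb R^n$ *realizes* $u\in\{0,1\}^n$ if some vector in $W$ is positive where $u$ is 1 and negative where $u$ is 0. The following lemma is a form of the "top travel" criterion of Ramírez Alfonsín (2001). For completeness, we prove it in Appendix A.3.

**Lemma 5.3.** *Let $1\le k\le n$ and $c^1,\dots,c^{k-1}\in\{0,1\}^n$. There is a subspace of $\mathbb R^n$ of dimension $n-k+1$ that realizes every $u$ with the following property: there are $t_1<\dots<t_k$ such that, for each $i<k$, the word $u\oplus c^i$ has different values at $t_i$ and $t_{i+1}$.*

We use it to obtain a linear counterpart of Lemma 4.4.

**Lemma 5.4.** *Let $k\ge1$ and $b\in\{2,3\}$, and split $[bk]$ into $k$ consecutive blocks of size $b$. There is a family $A\subseteq\{0,1\}^{bk}$, realized by a subspace of dimension $(b-1)k+1$, which is 1-complete if $b=3$ and 2-complete if $b=2$.*

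*Proof.* Given $u$, set $u_0:=0$. Call a position $t$ a *switch* if either $t$ is first in its block and $u_t=u_{t-1}$, or $t$ is not first in its block and $u_t\ne u_{t-1}$. Read $u$ from left to right with a counter that starts at 0. At a position $t\in B_j$:

- if the counter is at least $j-1$, increase it by one exactly when $t$ is a switch;
- if the counter is at most $j-2$, increase it by one exactly when $t$ is not a switch.

Let $A$ be the set of words on which the counter reaches $k$.

*Step 1: $A$ is realized by a subspace.* When the counter equals $i$, the condition for an increase at $t$ has the form $u_t\oplus u_{t-1}=\gamma(i,t)$, where $\gamma$ does not depend on $u$. Choose $c^i$ with $c^i_t\oplus c^i_{t-1}=1\oplus\gamma(i,t)$ for $t\ge2$. For $u\in A$, let $t_1<\dots<t_k$ be the positions of the first $k$ increases. Then $u\oplus c^i$ is constant on $t_i,\dots,t_{i+1}-1$ and changes at $t_{i+1}$. Lemma 5.3 gives the required subspace.

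*Step 2: a sufficient condition for membership.* Let $N_j$ be the number of switches in $B_j$. Let $\lambda_j$ be $j$ minus the value of the counter after $B_j$, and define
$$P_j:=j-\sum_{i\le j}N_i,\qquad K_j:=P_j+u_{bj},\qquad\kappa_j:=\lambda_j+u_{bj}.$$
All of $\lambda_0,P_0,K_0,\kappa_0$ are zero. If $\kappa_{j-1}\le0$, the counter is at least $j-1$ throughout $B_j$, and so $\kappa_j-\kappa_{j-1}=K_j-K_{j-1}$. By induction, for any word and any index $m$,
$$\kappa_m+K_j-K_m\le0\ \text{ for all }j\ge m\quad\Longrightarrow\quad\kappa_k\le0\quad\Longrightarrow\quad\text{the word is in }A.\tag{2}$$

By the definition of a switch, $u_{bj}-u_{b(j-1)}\equiv N_j+1\pmod 2$. Hence the increment
$$K_j-K_{j-1}=1-N_j+u_{bj}-u_{b(j-1)}\tag{3}$$
is even and at most 2. It equals 2 only if $B_j$ is full and is preceded by a zero.

*Step 3: choosing a block.* Fix $u$, and let $m\in\{0,\dots,k\}$ be the first index at which $K$ attains its maximum. If $m=0$, then $u\in A$ by (2). Otherwise $K_m=K_{m-1}+2$, so $B_m$ is full and is preceded by a zero.

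We claim that for all $j$,
$$\lambda_j+P_j\le1+\max_{0\le i\le j}P_i.\tag{4}$$
This is clear if $\lambda_j\le1$. If $\lambda_j\ge2$, the counter is at most $j-2$ throughout $B_j$, so it increases $b-N_j$ times. Therefore
$$\lambda_j-\lambda_{j-1}=1-b+N_j\le N_j-1=P_{j-1}-P_j,$$
and (4) follows by induction.

All values of $K$ are even. Thus for each $i<m$ we have $P_i\le K_i\le K_m-2=K_{m-1}=P_{m-1}$. By (4), $\lambda_{m-1}\le1$, so the counter enters $B_m$ with value at least $m-2$. The first position of $B_m$ is not a switch. Hence the counter is at least $m-1$ after that position.

*Step 4: the case $b=3$.* Replace the content $111$ of $B_m$ by $101$. Its second and third positions are now switches, so the counter reaches at least $m+1$, and the new word has $\kappa_m\le0$. The last bit of $B_m$ is unchanged, so all later increments (3) are unchanged. By the choice of $m$, condition (2) holds. The new word is in $A$, and only one full block was changed.

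*Step 5: the case $b=2$.* Replace the content $11$ of $B_m$ by $10$. Its second position is now a switch, so the counter reaches at least $m$, and the new word has $\kappa_m\le0$. Among the later increments (3), only that of $B_{m+1}$ can change, and it grows by at most 2. Thus, for the new word, $Q_j:=\kappa_m+K_j-K_m\le2$ for all $j\ge m$.

If no $Q_j$ is positive, (2) applies. Otherwise let $m'>m$ be the first index with $Q_{m'}>0$. By (3), the block $B_{m'}$ is full and is preceded by a zero. Replace its content by $01$. This creates two switches and keeps the last bit, so it lowers $Q_j$ by 2 for every $j\ge m'$. Now (2) applies, and only two full blocks of $u$ were changed. ∎

*Proof of Theorem 5.1.* For the upper bound, take $S$ and $Z$ as in Lemma 4.2. If $Z=\emptyset$, then $|S|\le p+1\le p+s$. Otherwise fix $z\in Z$. On a finite set, the labelings realized by $\mathcal L(\mathcal H_p)$ are closed under complement. By Lemma 4.2(b), they therefore include all labelings of $S$ that are constant on $Z$. Hence $(S\setminus Z)\cup\{z\}$ is shattered by $\mathcal L(\mathcal H_p)$, and $|S|\le p+|Z|\le p+s$.

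For the lower bounds we make two observations. First, if $W$ realizes $A$, then $A^+$ is realized by
$$\{v\in\mathbb R^{n+1}\mid(v_1,\dots,v_{n-1},v_n+v_{n+1})\in W\},$$
which has dimension $\dim W+1$. Indeed, a positive number is a sum of two positive numbers. A negative number is a sum of two numbers with any prescribed signs that are not both positive.

Second, suppose that an $r$-complete family $A$ is realized by a subspace $W$ of dimension $p+1$. The zero word has no full block, so it lies in $A$. Hence $W$ contains a vector $v^0$ with all entries positive. Extend it to a basis $v^0,\dots,v^p$, and set $x_t:=(v^1_t,\dots,v^p_t)/v^0_t$. The sign of $\sum_{l=0}^pw_lv^l_t$ is the sign of $w_0+\langle w,x_t\rangle$, where $w=(w_1,\dots,w_p)$. So $\mathcal H_p$ realizes $A$ on the points $x_t$.

For (a), apply Lemma 5.4 with $b=3$ and $k=\min\{s,\lfloor p/2\rfloor\}$, and pad $p-2k$ times. This gives a 1-complete family with $k$ blocks and $p+k$ coordinates, realized in dimension $p+1$. For (b), apply Lemma 5.4 with $b=2$ and $k=p$. This gives a 2-complete family with $p$ blocks and $2p$ coordinates, also realized in dimension $p+1$. In both cases, Lemma 4.3(a) completes the proof. ∎

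## 6 DISCUSSION

The additive formula of Pechyony and Vapnik becomes a tight upper bound once the VC dimension of the privileged class is replaced by its one-sided star number. Since the loss class has the same dimension as the auxiliary class of Sharoni and Sabato, our values can be substituted directly into their generalization bound. In particular, a privileged class of negligible VC dimension can double the capacity term in that bound. These are statements about capacity, and we do not claim that the error of Privileged ERM grows by the same factor.

Two finer questions remain open. When $s=\infty$ and $2\le d^*<\infty$, our bounds place $V_\Phi(d)-2d$ between 1 and $O(\sqrt{d\log d})$ for a fixed $\Phi$, and we do not know whether it is always bounded. For linear classifiers with two or three privileged features, they place the leading constant between $3/2$ and $2$.

## A DEFERRED PROOFS

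### A.1 Proof Of The Asymptotic Formula

*Proof of Theorem 4.6.* By Sauer's lemma (Sauer, 1972), a class of dimension at most $d$ realizes at most $\sum_{i\le d}\binom ni\le(en/d)^d$ labelings of $n\ge d\ge1$ points. The number of labelings realized by $\mathcal F_{(\mathcal H,\Phi)}$ is at most the product of the numbers for $\mathcal L(\mathcal H)$ and for $\Phi$. Since $d^*\le d$ and $(10e)^2<2^{10}$, no set of $10d$ examples is shattered.

Suppose that $n$ examples are shattered, where $2d<n<10d$. Hoeffding's inequality gives
$$2^n\le\Big(\sum_{i\le d}\binom ni\Big)\Big(\frac{en}{d^*}\Big)^{d^*}\le2^n\exp\Big(-\frac{(n-2d)^2}{2n}\Big)\Big(\frac{en}{d^*}\Big)^{d^*}.$$
Therefore
$$(n-2d)^2\le2nd^*\ln(en/d^*)\le20\,d\,d^*\ln(10ed/d^*).$$
The square root of the last expression is $o(d)$ as $d^*/d\to0$. The remaining claims follow by combining this with Theorem 4.1. ∎

### A.2 Proof Of The Formula For Dimension One

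*Proof of Theorem 4.7.* By Theorem 4.1, it suffices to show that $V_\Phi(d)\le2d+1$. Suppose that $\mathrm{VC}(\mathcal H)\le d$ and that a set $S$ of size $2d+2$ is shattered. Identify each $\phi$ with the subset of $S$ on which it equals 1. Let $Z$ be a guard of minimum size. By Lemma 4.2(b), $|Z|\ge d+2$.

Every nonempty $\phi$ contains a point of $Z$. It cannot contain two, since by Lemma 4.2(a) these two points would be shattered by $\Phi$. For $z\in Z$, let $C_z$ be the union of all $\phi$ that contain $z$.

We claim that the sets $C_z$ are disjoint. Suppose that $w\in C_z\cap C_{z'}$ with $z\ne z'$. Then $w\notin Z$. On the pair $(w,z)$, the class $\Phi$ realizes $(0,0)$ and $(1,1)$. It also realizes $(1,0)$, using a set that contains $w$ and $z'$. Since $d^*=1$, it does not realize $(0,1)$. Thus every $\phi$ that contains $z$ contains $w$, and the same holds for $z'$. Then $(Z\setminus\{z,z'\})\cup\{w\}$ is a smaller guard, a contradiction.

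Add any remaining points of $S$ to one of the sets $C_z$. This partitions $S$ into at least $d+2$ nonempty parts, and every $\phi$ lies within one part. Consider the total size of the first $i$ parts, for $i=0,\dots,d+1$. Two of these $d+2$ numbers are congruent modulo $d+1$. Their difference is positive and smaller than $2d+2$, so it equals $d+1$.

Hence $S$ splits into sets $T_1,T_2$ of size $d+1$, each of which is a union of parts. On each $T_i$, choose a labeling that $\mathcal L(\mathcal H)$ does not realize. Every $\phi$ vanishes on $T_1$ or on $T_2$, so no $f_{(h,\phi)}$ realizes both labelings. This contradicts the assumption that $S$ is shattered. ∎

### A.3 Proof Of The Realizability Criterion

*Proof of Lemma 5.3.* For $k=1$, take $\mathbb R^n$. Otherwise let $R:=k!$, and let $G$ be the $(k-1)\times n$ matrix with entries
$$G_{it}:=(-1)^{c^i_t}R^{\,i\cdot t}.$$
Consider the determinant of any $k-1$ columns, taken in increasing order. By the strict rearrangement inequality, its diagonal term exceeds each other term in absolute value by a factor of at least $R$. There are fewer than $R$ other terms, so the determinant is nonzero and has the sign of its diagonal term. In particular, $W:=\ker G$ has dimension $n-k+1$.

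Let $u$ and $t_1<\dots<t_k$ be as in the lemma. Multiply column $t$ of $G$ by $(-1)^{u_t}$ to obtain a matrix $G'$, whose entries have signs $\sigma_i(t):=(-1)^{u_t+c^i_t}$. Let $D_l$ be the determinant of the columns $t_1,\dots,t_k$ of $G'$ with $t_l$ omitted. Then
$$\operatorname{sign}D_l=\prod_{i=1}^{l-1}\sigma_i(t_i)\prod_{i=l}^{k-1}\sigma_i(t_{i+1}).$$
Since $\sigma_l(t_l)=-\sigma_l(t_{l+1})$, the signs of $D_1,\dots,D_k$ alternate.

By Cramer's rule, the numbers $(-1)^lD_l$ are the coefficients of a linear dependence among these $k$ columns. Hence $\ker G'$ contains a vector $\alpha$ that is positive on $\{t_1,\dots,t_k\}$ and zero elsewhere. These columns span $\mathbb R^{k-1}$, so $\ker G'$ also contains a vector $\beta$ that equals 1 at all other positions. For large $M$, every entry of $\beta+M\alpha$ is positive. The vector with entries $(-1)^{u_t+1}(\beta_t+M\alpha_t)$ lies in $W$ and realizes $u$. ∎
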